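\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\SG}{\mathbf{S}_{\Gamma}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Boxc}[1]{\Box_{#1}^{\complement}}
\newcommand{\defin}{\stackrel{\mathrm{def}}{=}}

\begin{document}
\title{Belief Bases as Shift Registers:\\
A Short Proof of PSPACE-Completeness\\
for Model Checking over Finite Vocabularies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Belief Bases as Shift Registers}
\institute{}
\maketitle

\begin{abstract}
De Lima, Lorini and Schwarzentruber showed that model checking multi-agent
only believing is PSPACE-complete in the belief base semantics, with finite
vocabularies and no introspection assumption. We give a short,
self-contained proof of this theorem and of its extension to private belief
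expansion. The new part is the lower bound: when an agent is opinionated,
its nested explicit beliefs form a shift register, and each modal step feeds
one quantified bit into it. One agent and one atomic proposition suffice.
\end{abstract}

\section{Introduction}

In Lorini's semantics for epistemic logic \cite{Lorini18,Lorini20}, each
agent holds a set of formulas, its belief base, and regards as possible the
states that satisfy them. De Lima, Lorini and Schwarzentruber \cite{LLS23}
applied this semantics to the multi-agent version of Levesque's only
believing \cite{Levesque90}. Their main theorem states that model checking
is PSPACE-complete when bases are drawn from finite vocabularies given in
the input. The underlying logic of belief is K, so agents need not be
introspective.

Membership in PSPACE follows by evaluating the truth conditions recursively,
and the substance of the theorem is its lower bound. For this bound, both
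\cite{LLS23} and the later paper \cite{LLPS24} refer to Lorini
\cite[Theorem~27]{Lorini19}, whose proof is the closest to ours. It concerns
a related problem, in which bases are not confined to a finite vocabulary.
In the tradition of Ladner \cite{Ladner77}, it simulates the quantifiers of
a quantified Boolean formula (QBF) by modal steps. The variables of the QBF
are atoms, and each step is restricted by a guard. These guards have real
work to do. Accessibility ignores the valuation of the current state, so the
values already chosen survive a step only if they are copied into the
agent's beliefs, while the next variable must be left open. Accordingly, the
guards of \cite{Lorini19} change from one quantifier to the next, and they
contain implicit belief operators themselves.

We keep the idea of guarded steps, but represent the variables by the nested
explicit beliefs $p,\triangle p,\triangle\triangle p,\ldots$\ This has two
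benefits.
\begin{itemize}
\item The copying disappears. Believing one of these formulas \emph{is} the
truth of the next one, so the semantics itself moves the values along and
leaves exactly the last position open. A single guard, with no implicit
belief operator, then serves for all quantifiers. It only says that the
agent is opinionated.
\item Hardness is obtained directly for the finite-vocabulary problem of
\cite{LLS23}, with one agent, one atom and no ``at most'' operator.
\end{itemize}
Our upper bound is the direct algorithm of \cite{LLS23}, and we claim no
novelty for it. The only result used without proof is the
PSPACE-completeness of QBF truth.

Replacing many variables by nested modal formulas is a known device: see
Halpern \cite{Halpern95} for modal satisfiability, and Aucher \&
Schwarzentruber \cite{AS13} for model checking dynamic epistemic logic. The
transition graph of a shift register is the classical de Bruijn graph
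\cite{deBruijn46}. Our observation is that nested explicit beliefs produce
this graph on their own.

\paragraph{Outline.}
Section~\ref{sec:lang} fixes the definitions and Section~\ref{sec:ex} shows
the shift on three bits. The whole proof is in Section~\ref{sec:mc}.
Section~\ref{sec:dyn} treats belief expansion, and Section~\ref{sec:concl}
closes the paper.

\section{Language and semantics}\label{sec:lang}

The notions in this section are those of \cite{LLS23}.

\subsection{Semantics}

Fix a countably infinite set $\Atm$ of atoms and a set
$\Agt=\{1,\ldots,n\}$ of agents, with $n\geq 1$. The language $\lang_0$ is
generated by
\[
\alpha ::= p \mid \neg\alpha \mid \alpha\wedge\alpha \mid \triangle_i\alpha
\qquad (p\in\Atm,\ i\in\Agt),
\]
where $\triangle_i\alpha$ says that agent $i$ explicitly believes $\alpha$.

\begin{definition}[State]\label{def:state}
A state $S=((B_i)_{i\in\Agt},V)$ consists of a belief base
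$B_i\subseteq\lang_0$ for each agent and a valuation $V\subseteq\Atm$. It is
finite if all these sets are finite. We put $S\models p$ iff $p\in V$, and
$S\models\triangle_i\alpha$ iff $\alpha\in B_i$. The connectives are
classical.
\end{definition}

\begin{definition}[Epistemic relation]\label{def:rel}
We write $S\R_iS'$ when $S'$ satisfies every formula in the base of agent
$i$ at $S$.
\end{definition}

A \emph{vocabulary profile} is a tuple $\Gamma=(\Gamma_i)_{i\in\Agt}$ of
subsets of $\lang_0$. It determines the set $\SG$ of all states with
$B_i\subseteq\Gamma_i$ for every $i$.

\subsection{Language}

The language $\lang$ adds operators for implicitly believing at least and at
most:
\[
\varphi ::= \alpha \mid \neg\varphi \mid \varphi\wedge\varphi
\mid \Box_i\varphi \mid \Boxc{i}\varphi
\qquad (\alpha\in\lang_0,\ i\in\Agt).
\]
We use the usual Boolean abbreviations, including exclusive disjunction
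$\oplus$, and we write $\Diamond_i\varphi$ for $\neg\Box_i\neg\varphi$. Only
believing $\varphi$ is expressed by
$\Box_i\varphi\wedge\Boxc{i}\neg\varphi$.

\begin{definition}[Satisfaction relation]\label{def:sat}
Formulas of $\lang_0$ and connectives are interpreted as in
Definition~\ref{def:state}, and
\begin{align*}
(S,\SG)\models\Box_i\varphi &\iff (S',\SG)\models\varphi
  \text{ for all } S'\in\SG \text{ with } S\R_iS',\\
(S,\SG)\models\Boxc{i}\varphi &\iff (S',\SG)\models\varphi
  \text{ for all } S'\in\SG \text{ with not } S\R_iS'.
\end{align*}
\end{definition}

\section{Example}\label{sec:ex}

Consider a single agent with vocabulary
$\{p,\neg p,\triangle p,\neg\triangle p\}$, and describe a state by the
truth values of $p$, $\triangle p$ and $\triangle\triangle p$, in this
order. The state with valuation $\{p\}$ and base $\{\neg p,\triangle p\}$ is
described by $101$.

At every accessible state, $p$ is false and $\triangle p$ is true. Nothing
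constrains $\triangle\triangle p$. Hence the accessible states are those
described by $010$ or $011$: the first bit has been dropped, the other two
have moved left, and a free bit has come in. The two outcomes are realized
by the bases $\{p,\neg\triangle p\}$ and $\{p,\triangle p\}$. Each of them
again takes exactly one side on $p$ and on $\triangle p$, so the step can be
repeated.

\section{Model checking}\label{sec:mc}

We study the following problem.
\begin{description}
\item[input:] a profile $\Gamma$ of finite vocabularies, a finite state
$S_0\in\SG$, and a formula $\varphi_0\in\lang$;
\item[output:] whether $(S_0,\SG)\models\varphi_0$.
\end{description}

\subsection{Direct PSPACE algorithm}

\begin{proposition}\label{prop:upper}
Model checking $\lang$-formulas is in PSPACE.
\end{proposition}

\begin{proof}
Let $P$ be the set of atoms in the input. Two states that have the same
bases and agree on $P$ satisfy the same formulas over $P$, because the truth
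of a formula beginning with $\triangle_i$, $\Box_i$ or $\Boxc{i}$ depends
only on the current base of $i$. This applies to the subformulas of
$\varphi_0$, and also to the members of the vocabularies, which determine
accessibility. In Definition~\ref{def:sat} we may therefore let $S'$ range
over the states of $\SG$ whose valuation is included in $P$. These states,
among which is $S_0$, are vectors of $|P|+\sum_i|\Gamma_i|$ bits.

Now evaluate $\varphi_0$ by recursion on the truth conditions. At $\Box_i$
or $\Boxc{i}$, enumerate the vectors $S'$ one at a time, reusing space; the
test $S\R_iS'$ takes polynomial time. The recursion has depth at most
$|\varphi_0|$, and each call needs polynomial space of its own.\qed
\end{proof}

\subsection{Reduction from TQBF}

TQBF is the problem of deciding the truth of a sentence
\[
\chi = Q_1q_1\ldots Q_mq_m\;\theta(q_1,\ldots,q_m),
\]
where each $Q_k$ is $\forall$ or $\exists$, the variables range over
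$\{0,1\}$, and $\theta$ is built from them with $\neg$ and $\wedge$. It is
PSPACE-complete \cite{SM73}. By adding dummy variables we may assume
$m\geq2$.

Only agent $1$ takes part in the reduction, so we drop the index from its
operators and its relation. All other agents have empty vocabularies. Fix an
atom $p$ and let, with $j$ ranging over $1,\ldots,m-1$ here and below,
\[
x_1\defin p,\qquad x_{j+1}\defin\triangle x_j,\qquad
\Gamma_1\defin\bigcup_j\{x_j,\neg x_j\},\qquad
\delta\defin\bigwedge_j(\triangle x_j\oplus\triangle\neg x_j).
\]
A state of $\SG$ is \emph{opinionated} if it satisfies $\delta$. The
\emph{word} of a state is the sequence of truth values of $x_1,\ldots,x_m$
there.

\begin{lemma}[Shift]\label{lem:shift}
Every $b=b_1\ldots b_m\in\{0,1\}^m$ is the word of an opinionated state. For
any such state $S$, we have $S\R S'$ iff the word of $S'$ is
$b_2\ldots b_m0$ or $b_2\ldots b_m1$.
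\end{lemma}

\begin{proof}
Since $x_{j+1}$ is $\triangle x_j$, a state of $\SG$ is opinionated and has
word $b$ exactly when $p$ has value $b_1$ and
\begin{equation}\label{eq:base}
B_1=\{x_j \mid b_{j+1}=1\}\cup\{\neg x_j \mid b_{j+1}=0\}.
\end{equation}
Such a state exists, as base and valuation can be chosen independently. A
state $S'$ satisfies the base \eqref{eq:base} iff each $x_j$ has value
$b_{j+1}$ at $S'$.\qed
\end{proof}

\begin{definition}[Translation]
Let $\varphi_m\defin\theta(x_1,\ldots,x_m)$ and, for $0\leq k<m$,
\[
\varphi_k\defin
\begin{cases}
\Box(\delta\rightarrow\varphi_{k+1}) & \text{if } Q_{k+1}=\forall,\\
\Diamond(\delta\wedge\varphi_{k+1}) & \text{if } Q_{k+1}=\exists.
\end{cases}
\]
Let $S_0\in\SG$ be the opinionated state with
$B_1=\{\neg x_1,\ldots,\neg x_{m-1}\}$ and $V=\emptyset$.
\end{definition}

\begin{proposition}\label{prop:lower}
$(S_0,\SG)\models\varphi_0$ iff $\chi$ is true.
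\end{proposition}

\begin{proof}
We show by downward induction on $k$ that, for every opinionated state $S$
whose word ends in $c_1\ldots c_k$,
\[
(S,\SG)\models\varphi_k \iff
Q_{k+1}q_{k+1}\ldots Q_mq_m\;\theta(c_1,\ldots,c_k,q_{k+1},\ldots,q_m).
\]
For $k=m$ this is the definition of the word. Let $k<m$. By
Lemma~\ref{lem:shift}, the opinionated states accessible from $S$ have words
ending in $c_1\ldots c_k0$ or $c_1\ldots c_k1$, and both endings occur. The
formula $\varphi_k$ applies the quantifier $Q_{k+1}$ to exactly these
states, so the induction hypothesis for $\varphi_{k+1}$ gives the claim. The
case $k=0$, $S=S_0$ is the proposition.\qed
\end{proof}

The profile $\Gamma$, the state $S_0$ and the guard $\delta$ have size
$O(m^2)$, and $\varphi_0$ has size $O(m^3+m|\theta|)$. All are computable
from $\chi$ in polynomial time. Propositions~\ref{prop:upper}
and~\ref{prop:lower} thus yield Theorem~1 of \cite{LLS23}, with a sharper
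lower bound.

\begin{theorem}\label{thm:main}
For every nonempty finite set of agents, model checking $\lang$-formulas
over finite vocabularies is PSPACE-complete. It is PSPACE-hard already for
inputs that use one agent, one atom and no operator $\Boxc{i}$.
\end{theorem}

\begin{remark}
The formulas checked in \cite{Lorini19} contain no explicit belief operator.
Theorem~\ref{thm:main} does not need this restriction, but the shift also
gives hardness under it, with one agent and unboundedly many atoms. Take
distinct atoms for $x_1,\ldots,x_m$ and replace $\delta$ by
\[
\bigwedge_j\big((\Box x_j\leftrightarrow x_{j+1})\wedge
(\Diamond x_j\leftrightarrow x_{j+1})\big).
\]
If $B_1$ contains two complementary literals, then $\Box x_1$ is true and
$\Diamond x_1$ is false, so this guard fails. Otherwise, $\Box x_j$ holds
iff $x_j\in B_1$, and $\Diamond x_j$ holds iff $\neg x_j\notin B_1$. Hence a
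state of $\SG$ satisfies the guard and has word $b$ exactly when its
valuation gives $x_1,\ldots,x_m$ the values $b$ and \eqref{eq:base} holds.
Lemma~\ref{lem:shift} and Proposition~\ref{prop:lower} follow as before.
\end{remark}

\section{Dynamic extension}\label{sec:dyn}

The language $\lang^+$ of \cite{LLS23} extends the grammar of $\lang$ with
formulas $[+_i\alpha]\varphi$, for $i\in\Agt$ and $\alpha\in\lang_0$. If
$S^{+_i\alpha}$ denotes the result of adding $\alpha$ to the base of $i$ in
$S$, then
\[
(S,\SG)\models[+_i\alpha]\varphi \iff (S^{+_i\alpha},\SG)\models\varphi.
\]
We do not require $\alpha\in\Gamma_i$, so the expanded state may lie outside
$\SG$. The second complexity theorem of \cite{LLS23} follows in the same
way.

\begin{theorem}
For every nonempty finite set of agents, model checking $\lang^+$-formulas
over finite vocabularies is PSPACE-complete.
\end{theorem}

\begin{proof}
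Hardness holds because $\lang\subseteq\lang^+$. For membership, add the
clause above to the recursion of Proposition~\ref{prop:upper}. Atoms outside
$P$ remain irrelevant, by induction on formulas: if two states have the same
bases and agree on $P$, so do their expansions by $+_i\alpha$. The loops
still range over $\SG$. The current base of $i$ consists of members of
$\Gamma_i$ and of formulas $\alpha$ such that $[+_i\alpha]$ occurs in
$\varphi_0$. Storing it costs at most one extra bit for each such
occurrence, so the space remains polynomial.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

The lower bound for base-based model checking comes down to one fact:
between opinionated states, an epistemic step shifts the truth values of
$p,\triangle p,\triangle\triangle p,\ldots$ by one position. After $m$
steps, the register holds the $m$ bits chosen on the way, and the matrix of
the QBF can be evaluated on it. The argument relies on the agent's base
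being free to change along its own epistemic relation, as it is in
\cite{LLS23}. It makes no claim about the introspective variants based on
K45 or S5.

\end{document}
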